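# A Short Proof That Visibly Pushdown Automata Are Learnable with a Single Stack Reset

Claude

*Autonomous unpublished manuscript*

**Abstract.** Michaliszyn and Otop showed that a deterministic visibly pushdown automaton over a known stack alphabet can be actively learned when each query may overwrite the stack once. The time is polynomial in the sizes of the automaton and the counterexamples. We give a short proof, based on two table-repair rules and one correctness lemma. The same algorithm runs in time polynomial in the automaton alone when counterexamples are polynomial-size visibly straight-line programs whose concatenation rules have well-matched left operands. The proof also shows that, for a known stack alphabet, the queries that read the stack can be dropped.

**Keywords and phrases** visibly pushdown automata, active learning, straight-line programs

## 1 Introduction

In a deterministic visibly pushdown automaton (DVPA), each input letter dictates whether the stack grows, shrinks or stays untouched [2]. These automata share the closure properties of finite automata, and their equivalence is decidable in polynomial time. It is therefore natural to look for a counterpart of Angluin's learning algorithm L\* [3].

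The usual route to such an algorithm is blocked. The canonical DVPA of a language can be exponentially larger than a smallest one [1], and minimization is NP-complete [5]. Michaliszyn and Otop [12] get around this by letting the learner access the stack of a hidden *target* automaton. Their main result is that one reset of the stack per query suffices for polynomial-time learning [12, Theorem 9]. They extend it to bounded and to compressed counterexamples [12, Theorems 10 and 12].

### 1.1 Our approach

The difficulty is that agreement on single-reset tests is not preserved by call letters, so it is not a congruence. The argument of [12] develops a Myhill–Nerode theory for words with resets, and interleaves a restricted form of closedness with the construction of the hypothesis. It then analyses two kinds of counterexamples, using binary search over compressed prefixes when they are given by grammars. (We compare with the published text; the appendix to which it defers the details was not available to us.)

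We avoid these steps by treating a call together with its matching return, since a reset can be moved across any well-matched word. The learner cuts a counterexample into well-matched blocks and suffixes, and closes its table under these pieces as if they were letters. One lemma shows that the hypothesis of a repaired table is correct on every word whose pieces are present. Hence each counterexample forces a repair, and a target with n states allows fewer than 3n repairs. The learner never runs its hypothesis and never searches for the position of an error.

This proves the main theorem (Theorem 5) and its bounded version (Theorem 6). A compressed word has few pieces, so the compressed version follows too (Theorem 8). There we need a side condition on grammars that the printed definition in [12] omits; Section 6 explains why. Finally, we remove the stack-content queries when the stack alphabet is known (Theorem 9), which answers that case of a question from [12, Section 9].

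### 1.2 Related work

The framework, the use of selectors with tests that begin with a reset, and the idea of probing a return by planting a stack symbol come from [12]. Our two rules are versions of Angluin's closedness and consistency [3]. Adding all subtrees of a counterexample goes back to Sakakibara [14], and adding all its suffixes to Maler and Pnueli [9]. The chain of equalities that ends the proof of Lemma 4 is the hybrid argument of Rivest and Schapire [13]. Counterexamples with shared subterms are used by Marušić and Worrell [10]. The factorization and the reachability algorithm in Section 3 are standard [2].

Congruences based on well-matched words underlie the learning algorithms of [6, 7]. These need no stack access, but they learn canonical or restricted automata, which can be much larger than the target. Queries that reveal the memory of the target also appear in the learning of one-counter automata [4, 11].

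## 2 Preliminaries

**Automata.** The alphabet Σ is partitioned into *calls*, *returns* and *local* letters. We write c for calls and b for returns. A DVPA has a finite set of states, an initial state, accepting states and a stack alphabet Γ. Its stack is a word in ⊥Γ\* with the top on the right, initially ⊥.

- On a local letter, it changes state without consulting the stack.
- On a call, it changes state and pushes one symbol, again without consulting the stack.
- On a return, it changes state depending on the top symbol, and pops that symbol unless it is ⊥.

Acceptance depends only on the last state. The size |𝒯| of a DVPA 𝒯 counts its states and its transitions, one for each state, letter and top symbol.

**Words.** *Well-matched* words are generated from ε and the local letters by the operations zz′ and czb. Reading such a word restores the stack, and the resulting state depends only on the starting state. A word is *grounded* if the stack is ⊥ after reading it from the initial configuration. This does not depend on the automaton and can be checked by counting.

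**Queries.** For u ∈ ⊥Γ\*, the *control letter* [u] replaces the stack by u and keeps the state. A *single-reset word* has the form x[u]y with x, y ∈ Σ\*. Throughout, 𝒯 is the target and n is its number of states. We put 𝒯(w) = 1 if 𝒯 accepts w, and 𝒯(w) = 0 otherwise. As in [12], the learner knows Γ and the partitioned alphabet Σ, and asks the queries of Table 1.

**Table 1.** The queries of the single-reset framework.

| Query | Input | Answer |
|---|---|---|
| membership | single-reset word w | 𝒯(w) |
| stack content | single-reset word w | the stack of 𝒯 after w |
| equivalence | DVPA ℋ | YES, or a word in Σ\* on which ℋ and 𝒯 disagree |

## 3 Tests and parses

**Tests.** A *test* is a word [u]y with y ∈ Σ\*. For a set C of tests and x, x′ ∈ Σ\*, write x ≡_C x′ if 𝒯(xτ) = 𝒯(x′τ) for all τ ∈ C. The value 𝒯(xτ) depends only on τ and the state reached on x. Thus ≡_C has at most n classes.

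► **Example 1.** Let local letters d and e lead from the initial state to states p and p′. From these, a call c pushes A and leads to r and r′, respectively. On b, the state r moves to the only accepting state if the top is A, while r′ does so if the top is A or B. All other transitions go to a rejecting sink. Then d and e agree on every test, but [⊥B]b separates dc from ec.

**Moving a reset.** Let x, y ∈ Σ\* and let z be well-matched. Then

$$\mathcal T(x\,z\,[u]\,y)=\mathcal T(x\,[u]\,z\,y).\tag{1}$$

Moreover, if 𝒯 pushes B when it reads c after x, then

$$\mathcal T(x\,c\,z\,b\,[u]\,y)=\mathcal T(x\,c\,[uB]\,z\,b\,y).\tag{2}$$

Indeed, the effect of z on the state does not depend on the stack, and in (2) the letter b pops B on both sides. In each identity, both runs therefore begin y in the same state and with stack u.

**Parses.** A *parse* of w ∈ Σ\* consists of:

- a list of *blocks*, each of which is ε, a local letter, or a word zz′ or czb where z and z′ are earlier blocks;
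- a factorization w = z₁⋯z_k into blocks, calls and returns, in which no call factor precedes a return factor.

Its *pieces* are the blocks and the suffixes yᵢ = zᵢ₊₁⋯z_k for 0 ≤ i ≤ k. Its *size* is the number of pieces. A composite block is stored by pointers to its parts.

► **Lemma 2.** *Every word w has a parse of size O(|w| + 1), computable in polynomial time.*

*Proof.* Start with the sequence of letters of w, declaring ε and the local letters to be blocks. While possible, *reduce* the sequence: replace consecutive entries z z′, or c z b, or c b, where z and z′ are blocks, by one new block. Each step shortens the sequence. If a call entry precedes a return entry, a closest such pair has only blocks between its members, so a further step is possible. ◀

The next standard lemma is needed only for deleting unreachable states and for implementing the teacher.

► **Lemma 3.** *Given a DVPA with N states, one can compute in polynomial time its reachable states and, for each of them, a parse of size O(N²) of a word leading to it.*

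*Proof.* We assign at most one block to each pair of states. Assign ε to every pair (p, p), and a letter to every other pair joined by a local transition. Then, while possible, assign to a pair (p, p′) that has no block yet:

- zz′, if some pairs (p, r) and (r, p′) have blocks z and z′; or
- czb, if c leads from p to r pushing B, the pair (r, r′) has block z, and b with top B leads from r′ to p′.

By induction on well-matched words, exactly the pairs joined by a well-matched word receive a block.

Every word has a parse. So a state is reachable if and only if one can get to it from the initial state by a path of such pairs and empty-stack returns, followed by a path of such pairs and calls. Graph search finds these paths with fewer than N edges each, and their labels form the factorization. ◀

## 4 Learning with a single reset

The learner keeps three finite sets:

- *selectors* S ⊆ Σ\*, pairwise inequivalent under ≡_C, initially {ε};
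- tests C, initially {[⊥]};
- words Z ⊆ Σ\*, initially {ε} ∪ Σ.

We write SZ = {sz : s ∈ S, z ∈ Z}. A selector s *represents* x if s ≡_C x and, in case x is grounded, s is grounded too. The *extensions* of C are the tests

$$[u]\,z\,y\quad\text{and}\quad[uB]\,z\,b\,y,\qquad\text{where }[u]y\in C,\ z\in Z,\ B\in\Gamma,\ b\text{ is a return}.$$

**Repairing the table.** There are two rules, both checked by membership queries.

- **Rule 1.** If no selector represents some x ∈ SZ, insert x into S and delete the old selector equivalent to x, if there is one.
- **Rule 2.** If x ∈ SZ and s ∈ S satisfy x ≡_C s, but 𝒯(xτ) ≠ 𝒯(sτ) for an extension τ, add τ to C.

Both rules keep the selectors inequivalent. Rule 1 deletes only a non-grounded selector, and replaces it by a grounded one. In particular, ε stays in S.

Call (S, C, Z) *stable* if neither rule applies. Then each x ∈ SZ has a unique representative ⟨x⟩ ∈ S, and

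$$\mathcal T(x\,\tau)=\mathcal T(\langle x\rangle\,\tau)\quad\text{for every extension }\tau.\tag{3}$$

**The hypothesis.** A stable triple defines a DVPA ℋ with states S and initial state ε. A state s is accepting if 𝒯(s[⊥]) = 1. Its transitions are as follows.

- If a is a local letter, a call, or a return read on the empty stack, ℋ moves from s to ⟨sa⟩. For a call it pushes the symbol that 𝒯 pushes on a after s. The stack-content query s[⊥]a reveals this symbol.
- On a return b with top B ∈ Γ, ℋ moves from s to the selector s′ such that 𝒯(s′[u]y) = 𝒯(s[uB]by) for all [u]y ∈ C. There is at most one such selector. If there is none, ℋ moves to ε.

Note that ℋ is determined by S and C; it does not depend on Z.

**The algorithm.** Apply the rules until the triple is stable, and submit ℋ to the teacher. If the answer is YES, stop. Otherwise, add the pieces of a parse of the counterexample to Z and repeat.

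► **Lemma 4.** *If (S, C, Z) is stable and Z contains the pieces of a parse of w, then ℋ and 𝒯 agree on w.*

*Proof.* **Blocks.** We show by induction that each block z leads ℋ from every s ∈ S to ⟨sz⟩. For ε and local letters this holds by definition. Below, [u]y ranges over C.

Let z = z′z″ and s₁ = ⟨sz′⟩. By induction, ℋ reaches ⟨s₁z″⟩. Applying (1), (3) and (1) gives

$$\mathcal T(sz'z''[u]y)=\mathcal T(sz'[u]z''y)=\mathcal T(s_1[u]z''y)=\mathcal T(s_1z''[u]y).$$

Hence ⟨s₁z″⟩ = ⟨sz⟩.

Let z = cz′b. On c, the hypothesis pushes some B and moves to s₁ = ⟨sc⟩. By induction, it then reaches s₂ = ⟨s₁z′⟩ with B on top. Applying (2), (3), (1) and (3) gives

$$\begin{aligned}\mathcal T(scz'b[u]y)&=\mathcal T(sc[uB]z'by)=\mathcal T(s_1[uB]z'by)\\&=\mathcal T(s_1z'[uB]by)=\mathcal T(s_2[uB]by).\end{aligned}$$

So ⟨sz⟩ satisfies the condition defining the transition from s₂ on b with top B, and ℋ moves to it.

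**The whole word.** Let sᵢ be the state of ℋ after z₁⋯zᵢ. Return factors are read on the empty stack, so s₀ = ε and sᵢ = ⟨sᵢ₋₁zᵢ⟩ for all i ≥ 1. We claim that

$$\mathcal T(s_{i-1}[\bot]z_iy_i)=\mathcal T(s_{i-1}z_i[\bot]y_i)=\mathcal T(s_i[\bot]y_i).$$

The second equality is (3), since [⊥] ∈ C and yᵢ ∈ Z. For the first, there are three cases.

- If zᵢ is a block, it is (1).
- If zᵢ is a call, both runs begin yᵢ in the same state. As yᵢ is a product of blocks and calls, its effect on the state does not depend on the stack.
- If zᵢ is a return, then z₁, …, zᵢ₋₁ are blocks or returns. Appending these preserves groundedness, and so does passing to a representative. Thus sᵢ₋₁ and sᵢ₋₁zᵢ are grounded, and neither reset changes anything.

Chaining the claim over i gives 𝒯(w) = 𝒯(s₀[⊥]y₀) = 𝒯(s_k[⊥]). The last value is 1 exactly when ℋ accepts w. ◀

► **Theorem 5.** *With the queries of Table 1, a DVPA equivalent to 𝒯 can be learned in time polynomial in |𝒯| and the length of the longest counterexample. The learner asks at most 3n − 2 equivalence queries. Its output has at most n states, all reachable.*

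*Proof.* Consider the sum

$$|S|+(\text{number of grounded selectors})+(\text{number of classes of }\equiv_C).$$

Each term lies between 1 and n and never decreases. Rule 1 increases one of the first two terms, and Rule 2 increases the third. So Rule 1 is applied at most 2n − 2 times and Rule 2 at most n − 1 times.

Every counterexample forces an application of a rule. Otherwise the triple would remain stable after its pieces were added. The hypothesis would then be unchanged and, by Lemma 4, correct on the counterexample. Hence the algorithm stops after at most 3n − 2 equivalence queries, with an equivalent automaton having |S| ≤ n states.

By Lemma 2, Z consists of polynomially many words, each a letter, ε, or a factor of a counterexample. A new selector extends an old one by one word of Z. A new test extends an old one by at most two words of Z and one stack symbol. So every queried word consists of O(n) words of Z and one control letter of length O(n). Checking the rules and building ℋ therefore take polynomial time.

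Finally, use Lemma 3 to delete the unreachable states. No run takes a transition into a deleted state, so such transitions can be redirected to ε. ◀

## 5 Learning with bounded counterexamples

A *t-equivalence query* asks whether ℋ and 𝒯 agree on all words of length at most t. A negative answer comes with a counterexample of length at most t. The proof of Theorem 5 uses the answer YES only as the signal to stop, so it also gives the following.

► **Theorem 6.** *With t-equivalence queries in place of equivalence queries, a DVPA agreeing with 𝒯 on all words of length at most t can be learned in time polynomial in |𝒯| and t.*

## 6 Learning with compressed words

Shortest counterexamples can be exponentially long. For this reason, [12] also considers the framework in which all words in queries and all counterexamples are given by grammars.

**Visibly straight-line programs.** A *vSLP* is a grammar that generates exactly one word, has a distinguished set V₀ of nonterminals, and has productions of the forms

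$$X\to\epsilon,\qquad X\to aY,\qquad X\to cYbY',\qquad X\to YY'.$$

In the last two forms, Y ∈ V₀. If X ∈ V₀, then all nonterminals on the right are in V₀ and a is local. Thus nonterminals of V₀ generate well-matched words. In a query, a may be the control letter, which is written out in full.

The definition printed in [12] does not require Y ∈ V₀ in X → YY′ when X ∉ V₀. Some such condition is needed. Without it, every straight-line program would qualify after trivial rewriting, and stacks could be exponentially high, contrary to what is used there. Also, some fixed visibly pushdown language has a PSPACE-complete membership problem for words given by straight-line programs [8]. So the efficient teacher of [12, Theorem 12] could not exist unless P = PSPACE.

► **Lemma 7.** *From a vSLP G for w ∈ Σ\*, a parse of w can be computed in time polynomial in |G|.*

*Proof.* Run the usual marking algorithm for productive nonterminals, and keep for each of them only the production that first marks it. The resulting grammar is acyclic and still generates w.

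Apart from one nonterminal, each right-hand side contributes at most one unmatched letter. So the word of every nonterminal has at most |G| unmatched letters.

Process the nonterminals bottom-up. For each, concatenate the sequences for the symbols on its right-hand side, and reduce as in Lemma 2. A reduced sequence consists of the unmatched letters and of blocks, no two of them adjacent. It therefore has at most 2|G| + 1 entries, and each nonterminal needs O(|G|) reduction steps. ◀

The restriction on X → YY′ serves only to bound the number of unmatched letters. The results below also hold with unrestricted concatenation, provided that number is polynomially bounded for every nonterminal.

Conversely, any sequence e₁, …, e_l of letters and blocks gives a vSLP for its product. Take a nonterminal in V₀ for each block, and add productions Xᵢ₋₁ → eᵢXᵢ and X_l → ε with the Xᵢ outside V₀.

► **Theorem 8.** *Let words be given by vSLPs as defined above.*

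1. *The teacher can answer membership and stack-content queries in time polynomial in |𝒯| and the size of the query.*
2. *The teacher can answer an equivalence query ℋ, including a vSLP for a counterexample, in time polynomial in |𝒯| + |ℋ|.*
3. *With any teacher whose counterexamples have size polynomial in |𝒯| + |ℋ|, a DVPA equivalent to 𝒯 can be learned in time polynomial in |𝒯| alone.*

*Proof.* For item 1, make the grammar acyclic as above, and expand the nonterminals on the derivation path to the control letter. Apply Lemma 7 to the remaining nonterminals. The query becomes a polynomially long sequence of letters and blocks. Compute, in list order, the map that each block induces on the states of 𝒯. Then simulate 𝒯 along the sequence with an explicit stack.

For item 2, form the product of ℋ and 𝒯, whose states and stack symbols are pairs. The automata are inequivalent if and only if a state with exactly one accepting component is reachable. Lemma 3 decides this and provides a parse, hence a vSLP, for a counterexample.

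For item 3, run the algorithm of Section 4 with Lemma 7 in place of Lemma 2. Store all words as sequences of letters and blocks; repeated words in Z do no harm. The learner only concatenates words, checks groundedness and asks queries, and all three are efficient on such sequences. Every hypothesis satisfies |ℋ| ≤ |𝒯|, so the at most 3n − 3 counterexamples have parses of size polynomial in |𝒯|. As before, each queried word consists of O(n) words of Z and one control letter of length O(n). The total time is thus polynomial in |𝒯|. ◀

## 7 Learning without stack-content queries

The learner reads the stack only to choose which symbol a call pushes. It can instead find a suitable symbol by elimination.

► **Theorem 9.** *For a known stack alphabet Γ, the polynomial-time learning results of Theorems 5, 6 and 8 hold without stack-content queries. The bound on the number of equivalence queries becomes O(n|Σ||Γ|).*

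*Proof.* Fix an order on Γ. Let ℋ push, on c from s, the least B such that

$$\mathcal T(sczb[u]y)=\mathcal T(sc[uB]zby)$$

for all blocks z received so far, all returns b and all [u]y ∈ C. Membership queries determine this symbol, and it exists by (2). The proof of Lemma 4 uses no other property of B.

The conditions only accumulate, so the symbol chosen for (s, c) can only increase. The hypothesis is now determined by S, C and the chosen symbols. By Lemma 4, every counterexample forces either a rule application or such an increase. Fewer than 2n words are ever selectors, so there are at most 2n|Σ||Γ| increases. The rest of the analysis is unchanged. ◀

## 8 Future work

**Unknown stack alphabets.** Theorem 9 still needs the names of the stack symbols in order to write control letters. We do not address the variant from [12] in which stacks can only be saved and restored.

**Real-time pushdown automata.** Identity (1) relies on well-matched words ignoring the stack below them. This fails once every transition may inspect the top symbol. It would be interesting to know whether blocks annotated with that symbol lead to an equally short proof.
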